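\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{eucal}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corol}[theorem]{COROLLARY}
\newtheorem{lemma}[theorem]{LEMMA}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{DEFINITION}

\newcommand{\ints}{\mathbb{Z}}
\newcommand{\rats}{\mathbb{Q}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\initials}{\mathscr{I}}
\newcommand{\transitions}{\mathscr{Q}}
\newcommand{\reach}{\mathscr{R}}
\newcommand{\inv}{\mathit{INV}}
\newcommand{\eqinv}{\mbox{\normalfont\scshape EqInv}}
\newcommand{\eqrf}{\mbox{\normalfont\scshape EqRF}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tower}{tower}
\DeclareMathOperator{\val}{val}

\title{The Complexity of Finding Equality Invariants for Lasso Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
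\maketitle

\begin{abstract}
Whether a linear-constraint loop with a precondition has a linear ranking
function may depend on equalities that hold in its reachable states. Such
equalities need not be inductive, and the classical algorithms that find all of
them assume a program without guards. We ask whether they can be found exactly
for a single-path loop, with arbitrary linear inequalities in the guard and in
the non-deterministic update. Over the rationals they can. We prove that a
polynomial equality holds in all reachable states provided that it holds for an
initial number of steps, which depends only on the number of variables, the
number of constraints and the degree. In particular, the affine hull of the
reachable states is computable. The number of steps is a tower of exponentials
of height linear in the number of variables, and this cannot be avoided.
Deciding whether an equality is invariant is TOWER-complete, already for the
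equality $x=0$ where $x$ is a non-negative variable; the previous lower bound
was PSPACE-hardness. It is also TOWER-complete to decide whether a linear
ranking function is supported by an invariant, not necessarily inductive, that
is a union of a given number of affine subspaces. Over the integers both
problems are undecidable, even for deterministic loops with partially-specified
input.
\end{abstract}

\section{Introduction}

\begin{figure}[t]
\centering
\begin{tabular}{l}
$U=0,\ F=0$;\\
$\mathit{while}\ \ Y\ge 0\ \ \mathit{do}$\\
\qquad $U'=1-U,\quad 0\le F'\le U,\quad F'\le 1-U,\quad Y'=Y-1+2F$
\end{tabular}
\caption{A rational loop with a precondition. The equality $F=0$ holds in all
reachable states and justifies the ranking function $Y$. No convex inductive
invariant justifies any ranking function.}
\label{fig:example}
\end{figure}

This paper concerns two tasks in the analysis of a loop: finding the equalities
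that its reachable states satisfy, and using them to prove termination. We work
with \emph{lasso programs} in linear-constraint form. Such a program consists
of a precondition and one loop, whose guard and update together form a single
conjunction of linear inequalities.

Figure~\ref{fig:example} shows an example. The variable $U$ alternates between
$0$ and $1$, so $F$ stays $0$ and $Y$ is a ranking function. A search for a
convex inductive invariant will not discover this. Any convex set that contains
the reachable states $(U,F,Y)=(0,0,1)$ and $(1,0,1)$ contains their midpoint,
and the midpoint leads to $(\frac12,\frac12,0)$, which is its own successor.

Ben-Amram~\cite{BA14} turned this phenomenon into a lower bound. He showed that
a rational loop can simulate a Boolean program, so that it is PSPACE-hard to
decide whether a specified variable ever becomes positive. Hardness of finding
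a linear ranking function follows, since the function $Y$ can be made to work
just when that variable stays zero. The general ranking problem with a
precondition has recently been shown undecidable~\cite[Theorem~56]{ZZG26}.
Deciding whether an \emph{inequality} holds in all reachable states includes
the Positivity problem for linear recurrence sequences~\cite{OW14}.

However, the variable in the reduction of~\cite{BA14} is never negative. What
has to be decided there is whether an \emph{equality} holds in all reachable
states. This suggests a question which, to our knowledge, has not been studied:
\emph{can one determine exactly which equalities are invariants of a
linear-constraint loop?} For affine programs without guards this is the
classical result of Karr~\cite{Karr76}. For programs that have both guards and
branching it is undecidable~\cite{MOS04}. A single-path loop has guards and
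non-determinism, but its transition relation is convex.

We show that over the rationals, convexity is enough. If a polynomial equality
is violated at all, it is violated within a number of steps that depends only
on its degree and on the numbers of variables and constraints
(Theorem~\ref{thm:threshold}). The bound does not involve the coefficients or
the precondition. Thus a loop may wait arbitrarily long before it halts, but it
cannot wait arbitrarily long before it violates an equality. The reason is that
a small multiple of a late part of a computation can be superimposed on an
early part.

The bound is a tower of exponentials, and somewhat unexpectedly this is the
truth. A constant number of additional variables suffices to turn a clock of
period $K$ into a clock of period $K2^K$. It follows that the problem is
TOWER-complete (Theorem~\ref{thm:complete}). This determines the complexity of
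the positivity question of~\cite[Theorem~3.1]{BA14} for non-negative variables,
where the known lower bound was PSPACE and no algorithm was available. Over the
integers we show that the same question is undecidable
(Theorem~\ref{thm:integer}).

Finally we return to ranking functions. We ask for one that is supported by a
conjunction of linear equalities, or by a disjunction of a given number of such
conjunctions, without requiring the invariant to be inductive. This problem too
is TOWER-complete over the rationals and undecidable over the integers
(Theorem~\ref{thm:lrf}).

\section{Preliminaries}
\label{sec:prelim}

We follow the terminology of~\cite{BA14} for loops, ranking functions and
invariants.

\subsection{Loop representation}

A \emph{loop} over $n\ge1$ variables consists of a polyhedron $\initials$ of
initial states (the \emph{precondition}) and a transition polyhedron
\[
 \transitions=\{(\vec x,\vec x')\mid g_1(\vec x,\vec x')\ge0,\ \dots,\
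 g_m(\vec x,\vec x')\ge 0\},\qquad m\ge 1.
\]
The \emph{constraints} $g_1,\dots,g_m$ are affine functions with integer
coefficients, and include the guard. States range over $\rats^n$ in a
\emph{rational loop} and over $\ints^n$ in an \emph{integer loop}. Numbers are
written in binary. The loop has \emph{partially-specified input} if the
precondition fixes the values of some variables and leaves the others free. It
is \emph{deterministic} if no state has two successors.

A \emph{path} is a sequence of states in which every two consecutive states
form a transition. Its \emph{length} is the number of transitions. A
\emph{computation} is a path that starts in $\initials$; it need not be
maximal. We write $\reach_t$ for the set of last states of computations of
length $t$, and $\reach=\bigcup_t\reach_t$ for the set of reachable states.

In a rational loop, the computations of length $t$ form a polyhedron, so
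$\reach_t$ is convex. We write $\aff X$ for the affine hull of $X$. We shall
use two standard facts about a non-empty convex set $X\subseteq\rats^n$. A
polynomial that vanishes on $X$ vanishes on $\aff X$. If $X$ is covered by
finitely many affine subspaces, it lies in one of them.

\subsection{Invariants and ranking functions}

An \emph{invariant} is any set $\inv\supseteq\reach$. It is \emph{inductive} if
it also contains all successors of its elements. Our invariants are not
required to be inductive.

\begin{definition}
The decision problem \emph{Equality Invariance} is the following.
\begin{description}\setlength{\itemsep}{0pt}
\item[Instance:] a loop, and a polynomial $p\in\rats[x_1,\dots,x_n]$ given as a
list of monomials.
\item[Question:] does $p$ vanish on $\reach$?
\end{description}
We denote it by $\eqinv(\rats)$ for rational loops and by $\eqinv(\ints)$ for
integer loops.
\end{definition}

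Call a variable $F$ \emph{non-negative} if the precondition implies $F\ge0$ and
$F'\ge0$ is one of the constraints. \emph{Eventual positivity} is the question
whether $F>0$ in some reachable state. For a non-negative variable, this is the
complement of \eqinv{} with $p=F$.

An invariant $\inv$ \emph{supports a linear ranking function} (LRF) if there is
an affine function $\rho$ such that $\rho(\vec x)\ge0$ and
$\rho(\vec x)-\rho(\vec x')\ge1$ for all transitions $(\vec x,\vec x')$ with
$\vec x\in\inv$. A loop that has such an invariant has no infinite computation.

\subsection{The class TOWER}

Let $\tower(0)=1$ and $\tower(k+1)=2^{\tower(k)}$. The class TOWER consists of
the problems decidable in time $\tower(f(s))$ on inputs of size $s$, for some
elementary function $f$. It is closed under complement. Hardness is defined by
elementary many-one reductions, and a TOWER-hard problem has no elementary
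algorithm~\cite{Schmitz16}.

\section{Rational Loops: the Upper Bound}
\label{sec:upper}

For $e\ge1$, define
\[
 \nu=\binom{n+e}{n},\qquad S=(2n+1)\nu,\qquad
 \ell_0=0,\qquad \ell_{i+1}=\ell_i+S\cdot2^{m\ell_i},\qquad
 B(n,m,e)=\ell_{n+1}.
\]
Here $\nu\ge2$ is the dimension of the space of polynomials of degree at most
$e$ in $n$ variables. Since $\ell_1=S$, the number $B(n,m,e)$ is bounded by an
$n$-fold exponential of a polynomial in $m$ and $S$. The goal of this section
is the following theorem.

\begin{theorem}\label{thm:threshold}
Consider a rational loop with $n$ variables and $m$ constraints, and a
polynomial $p$ of degree at most $e$. If $p$ vanishes on $\reach_t$ for all
$t<B(n,m,e)$, then $p$ vanishes on $\reach$.
\end{theorem}

Write $B=B(n,m,e)$. Suppose that the theorem fails, and let
$\vec x_0,\dots,\vec x_T$ be a shortest computation with $p(\vec x_T)\ne0$.
Then $T\ge B$. We replace the precondition by $\{\vec x_0\}$, which does not
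affect the minimality of $T$. Thus
\begin{equation}\label{eq:minimal}
 p \text{ vanishes on } \aff\reach_t \text{ for every } t<T .
\end{equation}
These assumptions are in force until the end of Section~\ref{sec:finish}.

\subsection{Formal paths}

Fix a \emph{horizon} $N\le T$. For $0\le i<N$, let $E_i$ be the set of
constraints $g$ such that $g(\vec z_i,\vec z_{i+1})=0$ in \emph{every}
computation $\vec z_0,\dots,\vec z_N$. Computations of length $N$ exist and
form a convex set. By averaging finitely many of them we obtain a
\emph{generic} computation $\vec z_0,\dots,\vec z_N$, in which
$g(\vec z_i,\vec z_{i+1})>0$ whenever $g\notin E_i$.

For $0\le a\le b\le N$, a \emph{formal path on $[a,b]$} is a sequence
$\vec y_a,\dots,\vec y_b$ in $\rats^n$ such that
\[
 g(\vec y_i,\vec y_{i+1})=0\qquad\text{for all } a\le i<b \text{ and } g\in E_i .
\]
The other constraints are ignored, and may be violated. The formal paths on an
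interval form an affine space. They can be restricted to subintervals, and
concatenated at a common endpoint. Every computation of length $N$ is a formal
path on $[0,N]$. Define
\[
 D_a=\{\vec y_a\mid \vec y \text{ is a formal path on } [a,N]\},
\]
which is a non-empty affine subspace of $\rats^n$.

All these notions depend on the horizon. A prefix of a computation is a
computation, so lowering the horizon can only shrink the sets $E_i$. Hence a
formal path on $[a,b]$ remains formal for every smaller horizon $N'\ge b$.

\begin{lemma}\label{lem:graft}
For every horizon $N\le T$ the following hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Let $\vec y$ be a formal path on $[a,b]$, and let
$\vec u_a,\dots,\vec u_b$ be either a path or a formal path, with
$\vec u_a=\vec y_a$. Then $\vec u_b-\vec y_b$ is parallel to $\aff\reach_b$.
\item A formal path on $[0,b]$ that starts at $\vec x_0$ ends in
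$\aff\reach_b$.
\item A path of length $N-a$ that starts in $D_a$ is a formal path on $[a,N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vec z$ be generic, and let $\vec y,\vec u$ be as in (1). Put
$\vec w_i=\vec z_i$ for $i\le a$, and
$\vec w_i=\vec z_i+\varepsilon(\vec u_i-\vec y_i)$ for $a\le i\le b$. The two
definitions agree at $i=a$. For a constraint $g$ and $a\le i<b$,
\[
 g(\vec w_i,\vec w_{i+1})=g(\vec z_i,\vec z_{i+1})
 +\varepsilon\bigl(g(\vec u_i,\vec u_{i+1})-g(\vec y_i,\vec y_{i+1})\bigr).
\]
If $g\in E_i$, this equals $\varepsilon g(\vec u_i,\vec u_{i+1})\ge0$. If
$g\notin E_i$, it is positive for small $\varepsilon>0$. So for small rational
$\varepsilon>0$, the sequence $\vec w_0,\dots,\vec w_b$ is a computation. Both
$\vec w_b$ and $\vec z_b$ belong to $\reach_b$, which proves (1).

For (2), apply (1) with the given formal path as $\vec u$ and with
$\vec z_0,\dots,\vec z_b$ as $\vec y$.

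For (3), let $\vec u$ be the given path, and let $\vec y$ be a formal path on
$[a,N]$ with the same first state. Now $\vec w$ is a computation of length $N$.
Thus for $g\in E_i$ we have
$0=g(\vec w_i,\vec w_{i+1})=\varepsilon g(\vec u_i,\vec u_{i+1})$.
\end{proof}

\subsection{Finding a period}

The next lemma is the source of the tower. Its proof repeatedly trades a long
interval for a much shorter one that carries one more independent formal path.

\begin{lemma}\label{lem:repeat}
There are a horizon $N\le B$ and integers $j\ge0$, $q\ge1$ such that
$j+Sq\le N$ and $D_j=D_{j+q}$.
\end{lemma}

\begin{proof}
For $1\le r\le n+2$, an \emph{$r$-frame} consists of a horizon $N$, with
$\ell_{n+2-r}\le N\le B$, and $r$ formal paths on $[N-\ell_{n+2-r},N]$ whose
$r$ states at each time are affinely independent. The computation
$\vec x_0,\dots,\vec x_B$ gives a $1$-frame. There is no $(n+2)$-frame, since
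$\rats^n$ does not contain $n+2$ affinely independent points. So there is an
$r\le n+1$ for which an $r$-frame exists but an $(r+1)$-frame does not.

Take this $r$-frame and its horizon $N$. Put $\ell=\ell_{n+1-r}$. The frame
lies on $[a,N]$, where $N-a=\ell+S2^{m\ell}$. There are at most $2^{m\ell}$
words of length $\ell$ whose letters are sets of constraints. Hence among the
positions $a,\dots,a+2^{m\ell}$ there are two, $j$ and $j+q$ with $q\ge 1$,
such that
\[
 (E_j,\dots,E_{j+\ell-1})=(E_{j+q},\dots,E_{j+q+\ell-1}).
\]
Note that $j+Sq=(j+q)+(S-1)q\le a+S2^{m\ell}\le N$.

Let $V$ be the set of first states of formal paths on $[j,j+\ell]$. This is
also the set of first states of formal paths on $[j+q,j+q+\ell]$, so it
contains both $D_j$ and $D_{j+q}$. Suppose that $D_j\ne D_{j+q}$. Then
$V\ne D_s$ for some $s\in\{j,j+q\}$, and there is a formal path $\vec y$ on
$[s,s+\ell]$ with $\vec y_s\notin D_s$. It follows that $\vec y_i\notin D_i$
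for all $i\in[s,s+\ell]$, as otherwise $\vec y_s,\dots,\vec y_i$ could be
continued formally up to $N$.

On the other hand, the $r$ states of the frame at time $i$ all lie in the
affine subspace $D_i$. Together with $\vec y_i$ they are therefore affinely
independent. Restrict the $r$ paths to $[s,s+\ell]$, add $\vec y$, and lower
the horizon to $s+\ell$. The result is an $(r+1)$-frame, a contradiction.
\end{proof}

From now on $N$, $j$ and $q$ are those of Lemma~\ref{lem:repeat}. For a
relation $\Phi$, we write $\Phi^i(\vec v)$ for the set of points reached from
$\vec v$ by exactly $i$ steps of $\Phi$.

\begin{lemma}\label{lem:period}
\leavevmode
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $j\le a\le b\le N-q$, then a formal path on $[a,b]$, delayed by $q$
steps, is a formal path on $[a+q,b+q]$.
\item There are positions $j_i=j_0+iq$, for $0\le i<\nu$, with $j_0\ge j$ and
$j_{\nu-1}+q\le N$, such that the relation
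\[
 \Phi=\{(\vec y_{j_i},\vec y_{j_i+q})\mid
        \vec y\text{ is a formal path on }[j_i,N]\}
\]
is the same for all $i$. Its domain $D$ equals every $D_{j_i}$, and its range
is contained in $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\vec z$ be generic. The path $\vec z_j,\dots,\vec z_{N-q}$ has length
$N-(j+q)$ and starts in $D_j=D_{j+q}$. By Lemma~\ref{lem:graft}(3), it is a
formal path when placed on $[j+q,N]$. So for $j\le i<N-q$, every
$g\in E_{i+q}$ vanishes at $(\vec z_i,\vec z_{i+1})$. Since $\vec z$ is
generic, $E_{i+q}\subseteq E_i$. This proves (1).

For $0\le i<S$, let $\Phi_i$ be the set of pairs
$(\vec y_{j+iq},\vec y_{j+(i+1)q})$, where $\vec y$ is a formal path on
$[j+iq,N]$. Each $\Phi_i$ is a non-empty affine subspace of $\rats^{2n}$, with
domain $D_{j+iq}$ and with range contained in $D_{j+(i+1)q}$. Dropping the last
$q$ states of $\vec y$ and applying (1) shows that
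$\Phi_i\subseteq\Phi_{i+1}$ for $i+1<S$. At most $2n$ of these inclusions are
strict. As $S=(2n+1)\nu$, some $\nu$ consecutive relations are equal. They
define $\Phi$ and the positions $j_i$. The range of $\Phi$ lies in
$D_{j_1}=D$, because $\nu\ge2$.
\end{proof}

\subsection{Completing the proof}
\label{sec:finish}

The relation $\Phi$ behaves like an affine loop without a guard. To such a loop
we can apply the dimension argument of Karr~\cite{Karr76}, in the form given
for polynomials by M\"uller-Olm and Seidl~\cite{MOS04}.

\begin{lemma}\label{lem:karr}
Let $\vec v_0\in D$, and let $f$ be a polynomial of degree at most $e$. If $f$
vanishes on $\Phi^i(\vec v_0)$ for all $i<\nu$, then it does so for all $i$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the set of affine maps $\theta:\rats^n\to\rats^n$ such that
$(\vec v,\theta(\vec v))\in\Phi$ for all $\vec v\in D$. It is non-empty, since
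the projection of $\Phi$ onto $D$ has an affine right inverse. Moreover, every
pair $(\vec v,\vec v')\in\Phi$ lies on the graph of a member of $\Theta$: take
any $\theta\in\Theta$ and add the constant $\vec v'-\theta(\vec v)$.

Let $V_i$ be the vector space of polynomials of degree at most $e$ that vanish
on $\bigcup_{s<i}\Phi^s(\vec v_0)$. This union is contained in $D$, so
\[
 V_{i+1}=\{f\in V_0\mid f(\vec v_0)=0\text{ and }
 f\circ\theta\in V_i\text{ for all }\theta\in\Theta\}.
\]
Thus the decreasing chain $V_0\supseteq V_1\supseteq\cdots$ is constant after
its first repetition. As $\dim V_0=\nu$, it is constant from $V_\nu$ on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Put $J=j_{\nu-1}$. We first show that the long computation follows $\Phi$
almost to its end. We have $\vec x_{j_0}\in D$, because
$\vec x_0,\dots,\vec x_N$ is a formal path. Suppose that $\vec x_t\in D$ and
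$T-t\ge N-J$. By Lemma~\ref{lem:graft}(3), the path
$\vec x_t,\dots,\vec x_{t+N-J}$ is formal when placed on $[J,N]$. Hence
$(\vec x_t,\vec x_{t+q})\in\Phi$ and $\vec x_{t+q}\in D$. Repeating this step,
we arrive at a time $t=j_0+\lambda q\le T$ such that
\begin{equation}\label{eq:tail}
 \vec x_t\in\Phi^\lambda(\vec x_{j_0})\qquad\text{and}\qquad d:=T-t<N-J .
\end{equation}

Next we describe the last $d$ steps by an affine map. Choose, depending
affinely on $\vec v\in D$, a formal path $\vec y(\vec v)$ on $[j_0,N]$ that
starts at $\vec v$. Let $\varphi(\vec v)$ be its state at time $j_0+d$. Extend
$\varphi$ to an affine map on $\rats^n$, and define
\[
 \psi(\vec v)=\varphi(\vec v)+\bigl(\vec x_T-\varphi(\vec x_t)\bigr).
\]

Let $i<\nu$ and $\vec v\in\Phi^i(\vec x_{j_0})$. Put $b=j_i+d$, so that
$b<N\le T$. We claim that $\psi(\vec v)\in\aff\reach_b$. To see this,
concatenate three formal paths:
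\begin{itemize}\setlength{\itemsep}{0pt}
\item the prefix $\vec x_0,\dots,\vec x_{j_0}$;
\item a formal path on $[j_0,j_i]$ from $\vec x_{j_0}$ to $\vec v$, which
exists by Lemma~\ref{lem:period}(2);
\item the first $d$ steps of $\vec y(\vec v)$, delayed by $iq$ steps using
Lemma~\ref{lem:period}(1).
\end{itemize}
By Lemma~\ref{lem:graft}(2), $\varphi(\vec v)\in\aff\reach_b$. In the same way,
the first $d$ steps of $\vec y(\vec x_t)$, delayed by $iq$ steps, form a formal
path on $[j_i,b]$. The path $\vec x_t,\dots,\vec x_T$ has the same first state
and the same length. By Lemma~\ref{lem:graft}(1),
$\vec x_T-\varphi(\vec x_t)$ is parallel to $\aff\reach_b$. The claim follows.

By the claim and \eqref{eq:minimal}, the polynomial $p\circ\psi$, whose degree
is at most $e$, vanishes on $\Phi^i(\vec x_{j_0})$ for all $i<\nu$. By
Lemma~\ref{lem:karr} and \eqref{eq:tail}, it vanishes at $\vec x_t$. But
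$\psi(\vec x_t)=\vec x_T$ and $p(\vec x_T)\ne0$, a contradiction.
\end{proof}

The proof made no use of the form of the precondition. It also applies verbatim
over the reals, and in the presence of strict constraints, which never belong
to any $E_i$.

\subsection{Consequences}

\begin{corol}\label{cor:upper}
The problem $\eqinv(\rats)$ is in TOWER, and is elementary when the number of
variables is fixed. The affine hull of the reachable states of a rational loop
is computable within the same bounds.
\end{corol}

\begin{proof}
The computations of length $t$ form an explicitly given polyhedron. Its
implicit equalities can be found by linear programming~\cite{Schrijver}, and
projection then gives $\aff\reach_t$, in time polynomial in $t$ and the input
size. To test whether $p$ vanishes on $\reach_t$, substitute a parametrisation
of $\aff\reach_t$ into $p$ and expand. By Theorem~\ref{thm:threshold} it
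suffices to do so for $t<B(n,m,e)$. The case $e=1$ of the theorem shows that
$\aff\reach$ is the affine hull of $\bigcup_{t<B(n,m,1)}\reach_t$.
\end{proof}

Other questions about rational loops reduce to \eqinv{} by adding variables.
Keeping a copy of the initial state, or of the previous state, lets us decide
relational equalities, for instance whether $\rho(\vec x)-\rho(\vec x')=1$ on
all reachable transitions. We can also decide whether every reachable state has
at most one successor. For this, add variables $\tilde{\vec x}$, initially
equal to $\vec x$, require $(\vec x,\tilde{\vec x}')\in\transitions$, and test
the equalities $\tilde{\vec x}=\vec x$.

\section{Rational Loops: the Lower Bound}
\label{sec:lower}

We now show that neither Theorem~\ref{thm:threshold} nor
Corollary~\ref{cor:upper} admits an elementary bound.

\begin{theorem}\label{thm:long}
For every $k\ge1$ there is a rational loop with a single initial state, $O(k)$
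variables, $O(k)$ constraints and coefficients of absolute value at most $16$,
with the following property. Some variable is zero in all states reachable in
fewer than $\tower(k)$ steps, but not in all reachable states.
\end{theorem}

\begin{theorem}\label{thm:complete}
The problem $\eqinv(\rats)$ is TOWER-complete. So is eventual positivity of a
non-negative variable in a rational loop. Hardness holds for loops with a
single initial state in which all reachable values lie in $[0,1]$.
\end{theorem}

The simulation in~\cite{BA14} stores one bit in each variable. We shall store
a whole tape in two variables. The tape cannot be read back directly, so its
bits are guessed, and the guesses are verified together at the end of a sweep.
The difficulty is that over the rationals a guess need not be $0$ or $1$.

\subsection{Signals and products}

In this section, every primed variable is constrained to $[0,1]$, and every
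variable is initially $0$. A \emph{register} is a variable used in the ordinary
way. A \emph{signal} is an auxiliary value within one step. Formally, it is the
primed copy of a variable that never occurs unprimed, and we omit its prime.
Steps are numbered from $0$, and $s_t$ is the value of the signal $s$ in step
$t$.

For $u,v\in[0,1]$, we write $s\doteq u\cdot v$ for the four inequalities of
McCormick~\cite{McCormick76}:
\[
 s\ge0,\qquad s\ge u+v-1,\qquad s\le u,\qquad s\le v .
\]
The value $s=uv$ always satisfies them. It is the only solution if $u$ or $v$
is Boolean, that is, belongs to $\{0,1\}$. Adding the first two inequalities
with weights $1-u$ and $u$ shows that every solution satisfies
\begin{equation}\label{eq:mccormick}
 s\ge uv-u(1-u).
\end{equation}
Using $\doteq$ for conjunction and $1-u$ for negation, we can express any
Boolean circuit, with one signal for each gate. When the inputs are Boolean,
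the constraints have exactly one solution, and it is the evaluation of the
circuit. This is the principle behind the simulation in~\cite{BA14}.

\begin{definition}
A \emph{$K$-clock} is a loop with a signal $c$ such that the loop has an
infinite computation, and in every step $t$ of every computation, $c_t=1$ if
$t\equiv-1\pmod K$ and $c_t=0$ otherwise. The steps $iK,\dots,iK+K-1$ form
\emph{round}~$i$.
\end{definition}

The condition applies to all computations, including those that cannot be
continued.

\subsection{Simulating a tape}

Suppose that a $K$-clock is given. An \emph{accumulator} for a signal $u$
consists of registers $y,w$, signals $\pi,\hat y,\hat w$, and the constraints
\begin{gather*}
 \pi\doteq u\cdot y,\qquad 4\hat y=y+3u,\qquad 16\hat w=w+6\pi+9u,\\
 y'\doteq(1-c)\cdot\hat y,\qquad w'\doteq(1-c)\cdot\hat w .
\end{gather*}
They can be satisfied for any $u,y,w\in[0,1]$. Since $c$ is Boolean, the
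registers take the values $\hat y,\hat w$, except that they are cleared at the
end of each round. For $\alpha\in[0,1]^K$, put
$\val(\alpha)=3\sum_{i<K}\alpha_i4^{i-K}$. This function is injective on
$\{0,1\}^K$, by uniqueness of base-$4$ expansions.

\begin{lemma}\label{lem:acc}
Let $\alpha\in[0,1]^K$ list the values of $u$ during a complete round. In the
last step of the round, $\hat y=\val(\alpha)$. Moreover, $\hat w=\hat y^2$ in
that step if and only if $\alpha\in\{0,1\}^K$.
\end{lemma}

\begin{proof}
The round starts with $y=w=0$, and the first statement follows from the
equation for $\hat y$. In every step,
\[
 16(\hat w-\hat y^2)=(w-y^2)+\Delta,\qquad\text{where}\quad
 \Delta=6(\pi-uy)+9u(1-u).
\]
If $u$ is Boolean, then $\pi=uy$ and $\Delta=0$. Otherwise
\eqref{eq:mccormick} gives $\Delta\ge3u(1-u)>0$. The final value of
$\hat w-\hat y^2$ is a combination, with positive weights, of the $K$ values of
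$\Delta$.
\end{proof}

A \emph{tape machine} with $r$ tracks is a Boolean circuit $G$. Its inputs are
a control state $q\in\{0,1\}^s$, a symbol $b\in\{0,1\}^r$ and a bit $c$. Its
outputs are a new control state, a symbol $a\in\{0,1\}^r$ and a bit $o$. The
\emph{$K$-run} of $G$ is defined by $q_0=0$ and
\[
 (q_{t+1},a_t,o_t)=G(q_t,b_t,c_t),\qquad
 b_t=\begin{cases}0&t<K,\\ a_{t-K}&t\ge K,\end{cases}
\]
where $c_t$ is as in a $K$-clock. Thus in each round the machine reads the word
that it wrote in the previous round. We write $|G|$ for the total number of
inputs, gates and outputs.

\begin{lemma}\label{lem:tape}
Let a $K$-clock and a tape machine $G$ be given. By adding $O(|G|)$ variables
and constraints, with coefficients of absolute value at most $16$, one obtains
a loop with a signal $c^*$ such that
\begin{enumerate}\setlength{\itemsep}{0pt}
\item the loop has an infinite computation;
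\item in every step $t$ of every computation, $c^*_t=c_to_t$, where $o_t$ is
taken from the $K$-run of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We add registers for $q$, signals for the $r$ bits of $b$, the constraints of
the circuit $G$, and $c^*\doteq c\cdot o$. The signals $b$ are the guesses.

For each track we add an accumulator for its bit of $b$ and an accumulator for
its bit of $a$, distinguished by subscripts. We also add two registers
$\bar y,\bar w$, which hold the word written in the previous round:
\[
 \bar y'=c\cdot\hat y_a+(1-c)\cdot\bar y,\qquad
 \bar w'=c\cdot\hat w_a+(1-c)\cdot\bar w .
\]
Each product here is a new signal, defined by $\doteq$. These products are
exact, because $c$ is Boolean. Finally we add the \emph{test}
\begin{equation}\label{eq:test}
 |\hat y_b-\bar y|\le1-c,\qquad |\hat w_b-\bar w|\le1-c .
\end{equation}
It is vacuous when $c=0$, and demands equality in the last step of a round.

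Consider any computation. It projects to a computation of the clock, so $c$ has
its intended values. We show by induction that in every complete round, the
values of $q,b,a,o$ agree with the $K$-run. The induction hypothesis is that,
at the start of the round, $q$ agrees with the $K$-run, and on each track
\[
 (\bar y,\bar w)=(\val(\alpha),\val(\alpha)^2),
\]
where $\alpha\in\{0,1\}^K$ is the word that the $K$-run reads on that track in
this round. This holds for round $0$, where $\alpha$ is the zero word.

The pair $(\bar y,\bar w)$ does not change until the round ends. In the last
step, \eqref{eq:test} forces $\hat y_b=\val(\alpha)$ and
$\hat w_b=\hat y_b^2$. By Lemma~\ref{lem:acc}, all guesses made on this track
during the round were Boolean. By injectivity of $\val$, they spell $\alpha$.
The same holds on every track. Going through the round step by step, we see
that the circuit always had the correct Boolean inputs, and hence produced the
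correct outputs. Applying Lemma~\ref{lem:acc} to the accumulators for $a$, we
obtain the hypothesis for the next round.

This proves (2) for steps in complete rounds. In a final incomplete round the
guesses may be wrong, but there $c=0$, and so $c^*=0=c_to_t$.

For (1), take an infinite computation of the clock and guess $b$ according to
the $K$-run. By Lemma~\ref{lem:acc}, every test succeeds.
\end{proof}

\subsection{Long clocks}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
The constraint $c=1$ defines a $1$-clock. Given a $K$-clock, apply
Lemma~\ref{lem:tape} to the following fixed machine, with one track and one
bit of control state:
\[
 a=b\oplus\neg q,\qquad o=b\wedge\neg q,\qquad q'=\neg(c\vee o).
\]
Here $\neg q$ is a carry bit, which is $1$ at the start of each round. The
machine is a binary counter. In round $i$ it reads $i\bmod2^K$, least
significant bit first, and writes $(i+1)\bmod2^K$. In the last step of the
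round, $o=1$ exactly when $i\equiv-1\pmod{2^K}$. Hence $c^*$ is the signal of a
$K2^K$-clock.

After $k$ applications we have a $K_k$-clock, where $K_0=1$ and
$K_{i+1}=K_i2^{K_i}$. Clearly $K_k\ge\tower(k)$. The variable of its clock
signal first becomes non-zero after $K_k$ steps.
\end{proof}

\subsection{The reduction}
\label{sec:reduction}

Let $M$ be a deterministic Turing machine, started at cell $0$ of a blank
two-way infinite tape. As usual, let $\Gamma$ be the set of possible contents
of a cell: a tape symbol, together with the state if the head is there. Let
$\Box\in\Gamma$ be the blank and $\triangleright\in\Gamma$ the initial content
of cell $0$. A local rule $\delta:\Gamma^3\to\Gamma$, with
$\delta(\Box,\Box,\Box)=\Box$, gives the next content of a cell from the
contents of its neighbourhood. A halted configuration is left unchanged.

Let $\gamma(\tau,i)$ be the content of cell $i-2-\tau$ at time $\tau$. Then
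$\gamma(0,2)=\triangleright$, and
\begin{equation}\label{eq:diagram}
\begin{gathered}
 \gamma(\tau+1,i)=\delta\bigl(\gamma(\tau,i-2),\gamma(\tau,i-1),\gamma(\tau,i)\bigr),\\
 \gamma(\tau,i)=\Box\quad\text{unless }2\le i\le2\tau+2 .
\end{gathered}
\end{equation}
The machine accepts if and only if some $\gamma(\tau,i)$ is an \emph{accepting
symbol}, that is, contains the accepting state.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Membership is Corollary~\ref{cor:upper}. For hardness, take any problem in
TOWER. From an instance we can compute, in elementary time, a machine $M$ and a
number $k$ in unary, such that $M$ halts on the blank tape within $\tower(k)$
steps, and accepts exactly when the instance is positive. Take the $K$-clock
with $K=K_{k+2}$. Note that $K>2\tower(k)+2$.

We construct a tape machine $G$, with $\Box$ encoded as the zero symbol. In
round $0$ it writes $\Box,\Box,\triangleright,\Box,\Box,\dots$\,. In later
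rounds it writes $\delta$ of the last three symbols read, treating positions
before the start of the round as blank. Its output $o$ is $1$ from the moment
that it writes an accepting symbol. The circuit $G$ does not depend on $K$, and
its size is polynomial in that of $M$.

By \eqref{eq:diagram}, in round $\tau$ of its $K$-run, $G$ writes
$\gamma(\tau,0),\dots,\gamma(\tau,K-1)$. If $M$ does not accept, none of these
symbols is accepting. If $M$ accepts, the choice of $K$ ensures that an
accepting symbol is written.

Apply Lemma~\ref{lem:tape}, and add a register $F$ with the gate
$F'=F\vee c^*$. The resulting loop has the following property:
\begin{equation}\label{eq:star}
\parbox{0.85\textwidth}{If $M$ does not accept, then $F=0$ in all reachable
states. If $M$ accepts, then there is an infinite computation in which $F$ is
$0$ for finitely many steps and $1$ from then on.}
\end{equation}
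So eventual positivity of $F$ is TOWER-hard. Since TOWER is closed under
complement, so is $\eqinv(\rats)$.
\end{proof}

\section{Integer Loops}
\label{sec:integers}

The proof of Lemma~\ref{lem:graft} relies on adding arbitrarily small multiples
of a path, which is impossible over the integers. The next theorem shows that
there is no substitute.

\begin{theorem}\label{thm:integer}
The problem $\eqinv(\ints)$ is undecidable, and in fact $\Pi^0_1$-complete.
This holds for deterministic loops with partially-specified input, and for the
equality $F=0$ where $F$ is a non-negative variable.
\end{theorem}

Ben-Amram, Genaim and Masud~\cite{BGM12} use an uninitialised variable as an
oracle, whose digits resolve non-deterministic choices. We read one such oracle
at four different speeds.

\begin{proof}
A violation of an equality is witnessed by a finite computation, so the problem
is in $\Pi^0_1$. For hardness, let $M$ be any machine as in
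Section~\ref{sec:reduction}, now without a time bound. Identify $\Gamma$ with
$\{0,\dots,\beta-1\}$, where $\Box=0$. Define a sequence
$\sigma(1),\sigma(2),\dots$ by
\begin{equation}\label{eq:sigma}
 \sigma(12t)=\delta\bigl(\sigma(t),\sigma(2t),\sigma(4t)\bigr),\qquad
 \sigma(4)=\triangleright,\qquad
 \sigma(t)=\Box\ \text{ if }12\nmid t\text{ and }t\ne4 .
\end{equation}
Write $t=3^\tau2^iu$ with $u$ coprime to $6$. Induction on $\tau$, using
\eqref{eq:diagram}, shows that $\sigma(t)=\gamma(\tau,i)$ if $u=1$, and
$\sigma(t)=\Box$ otherwise. So $M$ accepts if and only if $\sigma$ contains an
accepting symbol.

The loop has a variable $Z$, which is left free by the precondition. All other
variables are initially $0$. We require $Z\ge0$ and $Z'=0$. For each
$s\in\{1,2,4,12\}$ we add variables $H_s,L_s,X_s$ and the constraints
\[
 0\le H_s+Z-\beta^sH_s'\le\beta^s-1,\qquad
 H_s'=\beta L_s'+X_s',\qquad 0\le X_s'\le\beta-1 .
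\]
Let $Z_0=\sum_{u\ge0}z(u)\beta^u$ be the initial value of $Z$, written in base
$\beta$. In the $t$th transition ($t\ge1$) we have
$H_s'=\lfloor Z_0/\beta^{st}\rfloor$, and hence $X_s'=z(st)$.

We add a finite control, which keeps track of $t\bmod12$ and of $\min(t,5)$,
and a flag $F$. When $F=0$, the $t$th transition is allowed only if
\begin{itemize}\setlength{\itemsep}{0pt}
\item $X_{12}'=\delta(X_1',X_2',X_4')$, and
\item in case $12\nmid t$, the digit $X_1'$ is $\triangleright$ for $t=4$ and
$\Box$ for $t\ne4$.
\end{itemize}
It sets $F'=1$ if $X_1'$ is accepting, and $F'=0$ otherwise. When $F=1$,
nothing is checked and $F'=1$.

These rules form a finite relation on the vector $\vec v$ that consists of the
old and new control variables, $F$, $F'$ and the four digits. Let
$\vec v_1,\dots,\vec v_h$ be its distinct tuples. Over the integers it is
expressed by
\[
 A_1',\dots,A_h'\ge0,\qquad \sum_iA_i'=1,\qquad \vec v=\sum_iA_i'\vec v_i .
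\]
We may add the redundant constraint $F'\ge0$. Every primed variable is
determined by the current state, so the loop is deterministic.

Suppose that $F$ first becomes $1$ in the $t$th transition. Then all checks of
transitions $1,\dots,t$ have succeeded. By induction on $u$, they imply
$z(u)=\sigma(u)$ for $1\le u\le t$. Indeed, if $12\nmid u$, then $z(u)$ is
checked in transition $u$. Otherwise it is checked in transition $u/12$,
against digits at smaller positions. Hence $\sigma(t)$ is accepting, and $M$
accepts.

Conversely, let $\sigma(t)$ be the first accepting symbol in $\sigma$, and take
$Z_0=\sum_{u=1}^{12t}\sigma(u)\beta^u$. By \eqref{eq:sigma}, the first $t$
transitions pass their checks. Then $F=1$, and the computation continues
forever. Thus the loop has property \eqref{eq:star}, and the theorem follows.
\end{proof}

\section{Ranking Functions Supported by Equalities}
\label{sec:lrf}

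We now consider the following variant of the invariant-supported ranking
problem of~\cite{BA14}, denoted by $\eqrf(\rats)$ and $\eqrf(\ints)$ for the
two kinds of loop.
\begin{description}\setlength{\itemsep}{0pt}
\item[Instance:] a loop and an integer $k\ge1$.
\item[Question:] is there an invariant, not necessarily inductive, that is a
union of at most $k$ affine subspaces and supports an LRF?
\end{description}
The loop of Figure~\ref{fig:example} is a positive instance with $k=1$.

\begin{theorem}\label{thm:lrf}
The problem $\eqrf(\rats)$ is TOWER-complete, and $\eqrf(\ints)$ is
undecidable. Both lower bounds hold for every fixed $k\ge1$ and for
partially-specified input.
\end{theorem}

\begin{proof}
For the upper bound, let $B=B(n,m,k)$. We claim that if a union
$U=U_1\cup\dots\cup U_k$ of affine subspaces contains $\reach_t$ for all $t<B$,
then it contains $\reach$. Suppose that $\vec x\in\reach\setminus U$. For each
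$i$, choose an affine function that vanishes on $U_i$ but not at $\vec x$. The
product of these functions has degree at most $k$, and contradicts
Theorem~\ref{thm:threshold}.

The algorithm tries all maps $\chi:\{0,\dots,B-1\}\to\{1,\dots,k\}$. For each
one it computes
\[
 U^\chi=\bigcup_{i=1}^k\ \aff\Bigl(\,\bigcup_{\chi(t)=i}\reach_t\Bigr),
\]
which is an invariant by the claim. Each $\reach_t$ is convex, so if an
invariant is a union of $k$ affine subspaces, each $\reach_t$ lies in one of
them. Every such invariant therefore contains some $U^\chi$. Shrinking an
invariant preserves the LRFs that it supports, so it suffices to test the sets
$U^\chi$. The transitions that start in $U^\chi$ form a union of $k$ rational
polyhedra, and the existence of an LRF for such a union is decided by linear
programming~\cite{PR04,BG14}. The running time is elementary in $B$ and the
input size.

For the lower bounds we use the device of~\cite[Section~3]{BA14}. Take the loop
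with property \eqref{eq:star} from Section~\ref{sec:reduction} or from
Section~\ref{sec:integers}. Add a variable $Y$, left free by the precondition,
with the constraints
\[
 Y\ge0,\qquad Y'=Y-1+F .
\]
If $M$ does not accept, the hyperplane $F=0$ is an invariant, and it supports
the LRF $Y$. If $M$ accepts, the infinite computation in \eqref{eq:star} is
still possible when $Y$ is initially large enough. Then no invariant supports
an LRF.
\end{proof}

\section{Related work}

Karr~\cite{Karr76} computes the affine equalities of affine programs, and his
analysis is exact when there are no guards. M\"uller-Olm and
Seidl~\cite{MOS04} extend it to polynomial equalities of bounded degree, and
show that equality guards make the problem undecidable for general control
flow. Hrushovski et al.~\cite{HOPW23} remove the degree bound for programs
without guards. Ait El Manssour et al.~\cite{AKSV24} study the complexity of
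the deterministic single-loop case. Theorem~\ref{thm:threshold} differs from
these results in that it takes all inequalities of a non-deterministic loop
into account, at the price of allowing only one path.

The closest work to ours is~\cite{BA14}, from which we take the problem of
eventual positivity, the linear encoding of Boolean operations, and the passage
to ranking functions. Supporting invariants are usually required to be
inductive, as in~\cite{BMS05,HHLP13}; see also the survey~\cite{BGOW26}.
Monniaux~\cite{Monniaux26} proves that the existence of polyhedral inductive
invariants for safety is undecidable for linear programs with control
locations.

Termination of single-path loops from \emph{all} initial states was settled
recently. It is decidable over the reals and the
rationals~\cite{KOW26a,WT26,ZZG26} and undecidable over the
integers~\cite{KOW26b,ZZG26}. These papers also separate the constraints that
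are always tight from the others, and repair the latter by adding suitable
paths. Lemma~\ref{lem:graft} is an argument of this kind for a finite horizon.
The induction in Lemma~\ref{lem:repeat}, in which each additional free
dimension is paid for by a shorter interval, is modelled on Rackoff's
proof~\cite{Rackoff78} for vector addition systems.

Karimov, Ouaknine and Worrell~\cite{KOW26b} build a clock for integer loops,
whose correctness also rests on a non-negative quadratic expression that is
forced to vanish. Their clock uses integrality, and it is verified by an exact
return to zero. The termination reduction of~\cite[Section~2]{ZZG26} is
verified by an exact endpoint or an infinite continuation, and its final
control state can be reached spuriously~\cite[Example~5]{ZZG26}. For equality
invariants, a flag must be correct in every finite computation. This is why
Sections~\ref{sec:lower} and~\ref{sec:integers} need constructions of their
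own.

\section{Concluding Remarks}

For single-path rational loops, the equalities that hold in the reachable
states can be determined exactly, up to any given degree, and the problem is
TOWER-complete. The same is true of the existence of an LRF supported by a
given number of affine subspaces. Over the integers, both decision problems are
undecidable.

The degree bound is a real restriction. Add a step counter to a rational loop.
Some non-zero polynomial in this counter vanishes on $\reach$ exactly when the
lengths of computations are bounded. So an algorithm that produces generators
for \emph{all} polynomial invariants would decide whether an affine loop halts
from a given state, and hence would solve the Positivity problem.

Two questions remain open here. First, our lower bound uses loops that guess,
while in the simulation of~\cite{BA14} a reachable state has at most one
successor. \emph{Is eventual positivity of a non-negative variable in PSPACE
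for rational loops with this property?} Second, the proof of
Theorem~\ref{thm:integer} needs one free input variable. We do not know whether
$\eqinv(\ints)$ is decidable for deterministic loops with a single initial
state.

\end{document}
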